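# A short proof of the structure theorem for the generalized mean square error

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix optimization problem from signal processing is revisited: minimize $\operatorname{tr}(DS^*QSD+I)^{-1}$ subject to a bound on $\operatorname{tr}(S^*S)$, where $Q$ and $D$ are Hermitian and positive semidefinite. A theorem of Hager, Liu and Wong states that some solution is diagonal, up to a permutation, in the eigenvector bases of $Q$ and $D$. We prove this theorem with one singular value decomposition, the Cauchy–Schwarz inequality for two terms, and Birkhoff's theorem on doubly stochastic matrices. The proof uses no optimality conditions and no perturbation argument, and it covers rectangular $S$ and zero or repeated eigenvalues directly. A $2\times2$ example shows that other solutions can lack the diagonal structure even when the eigenvalues are positive and distinct. The example exposes a gap in the original proof, which the present proof avoids.

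*AMS classification:* 15A45; 93E10; 94A15

*Keywords:* Trace; Mean square error; Doubly stochastic matrix; Uplink–downlink duality; MIMO systems

## 1. Introduction

This paper concerns the problem

$$
\min_{S}\ f(S)=\operatorname{tr}(DS^*QSD+I)^{-1}\quad\text{subject to}\quad \|S\|^2\le P,\quad S\in\mathbb C^{m\times n}. \tag{1.1}
$$

Throughout, $Q$ and $D$ are nonzero, Hermitian and positive semidefinite, $P>0$, and $\|S\|^2=\operatorname{tr}(S^*S)$. The cost is the mean square error of a linear estimator, and the constraint limits the transmitted power. The problem occurs in the design of training and spreading sequences [2].

When $D=I$, the solution is well known (see, for example, [8,10]). For general $D$, the main theorem of Hager, Liu and Wong [2, Theorem 3.1 and Corollary 3.4] asserts that (1.1) has a solution

$$
S=U\Pi\Sigma V^*, \tag{1.2}
$$

where the columns of $U$ and $V$ are orthonormal eigenvectors of $Q$ and $D$, $\Pi$ is a permutation matrix, and $\Sigma$ is diagonal. Their proof assumes at first that the eigenvalues are positive and distinct. It differentiates a Lagrangian, deduces that several matrices in succession are diagonal, and removes the assumption by a limit along a subsequence.

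For positive definite data, the structure (1.2) also appears in [7, Theorem 5], together with a procedure for ordering the eigenvalues. We have not examined the appendix containing that proof, and our comparison is with [2]. A model with a further noise term is studied in [3]. Related costs, such as $\operatorname{tr}(S^*QS+D)^{-1}$, are treated by matrix inequalities in [12].

We obtain (1.2) from a direct comparison. Starting from any feasible matrix, we write down a feasible matrix of the required shape whose cost is no larger.

The ingredients are borrowed. The use of a rescaled receiver as a transmitter comes from the mean square error duality between the uplink and the downlink [6,11]. The passage from two orthonormal bases to a permutation, by way of Birkhoff's theorem [1], is the device of Hoffman and Wielandt [4]. Our estimate of the power is a form of Ruhe's trace inequality [9], which is applied in [2] to a determinant problem. What we add is the observation that the duality turns the cost in (1.1) into a linear function of a doubly stochastic matrix. All the steps except Birkhoff's theorem and textbook linear algebra are proved below.

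Section 2 explains the idea in the language of communication. Section 3 contains the complete proof and can be read on its own. Section 4 compares it with earlier arguments and gives the $2\times2$ example.

## 2. Motivation from multiuser communication

Suppose that $D$ is diagonal, with the gains $\delta_j$ of $n$ users on its diagonal. The users send uncorrelated symbols of unit variance, collected in a vector $x$. After whitening the noise, a base station observes $Q^{1/2}SDx+e$. Its best linear estimate of $x$ has total error $f(S)$. This error is hard to analyze because all the gains occur inside one matrix inverse.

Now reverse the link. The base station transmits $Zx$, and user $j$ observes $\delta_jQ^{1/2}Zx+e_j$. The error of user $j$ is the $j$th diagonal element of

$$
(I+\delta_j^2Z^*QZ)^{-1}.
$$

Only a scalar gain occurs here, so these $n$ matrices have common eigenvectors. Once the eigenvalues of $Z^*QZ$ are fixed, the total error is linear in the squared moduli of the eigenvector components.

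Duality [6,11] says that the reversed link does at least as well as the original one if $Z$ is the base station's receiver, rescaled to have power $P$. Inequality (3.4) below is this statement, with a direct proof.

## 3. Structure of a solution

Let $u_1,\dots,u_m$ and $v_1,\dots,v_n$, the columns of $U$ and $V$, be orthonormal eigenvectors of $Q$ and $D$, with eigenvalues

$$
\lambda_1\ge\cdots\ge\lambda_m\ge0\quad\text{and}\quad\delta_1\ge\cdots\ge\delta_n\ge0 .
$$

Call a matrix *monomial* if each row and each column has at most one nonzero element. Equivalently, it has the form $\Pi_1\Sigma\Pi_2$, with $\Sigma$ diagonal and $\Pi_1,\Pi_2$ permutation matrices.

Birkhoff's theorem [1] states that a square nonnegative matrix whose rows and columns all sum to one is a convex combination of permutation matrices. We use it in the following form.

**Lemma 3.1.** *Let $a_1,\dots,a_q$ be orthonormal vectors in the span of the orthonormal vectors $b_1,\dots,b_r$. For any real numbers $c_{ij}$, there is an injection $\pi:\{1,\dots,q\}\to\{1,\dots,r\}$ such that*

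$$
\sum_{i=1}^q c_{i,\pi(i)}\le\sum_{i=1}^q\sum_{j=1}^r c_{ij}\,|a_i^*b_j|^2 .
$$

**Proof.** Complete the $a_i$ to an orthonormal basis of the span, and set $c_{ij}=0$ for $i>q$. The rows and columns of the matrix $(|a_i^*b_j|^2)$ sum to one. By Birkhoff's theorem, the right side is a weighted average of the sums $\sum_i c_{i,\pi(i)}$ over permutations $\pi$. One of these sums is no larger than the average. $\square$

**Theorem 3.2.** *For every feasible $S$ in (1.1), there is a nonnegative monomial matrix $T$ such that $S'=UTV^*$ is feasible and $f(S')\le f(S)$. In particular, (1.1) has a solution of the form $U\Pi_1\Sigma\Pi_2V^*$.*

**Proof.** Define

$$
X=Q^{1/2}SD,\qquad C=(I+X^*X)^{-1},\qquad Y=XC .
$$

If $Y=0$, then $X=0$ and we take $T=0$. Assume that $Y\ne0$. By the definition of $C$,

$$
I=C+Y^*X . \tag{3.1}
$$

Multiplying on the right by $C$ and taking the trace gives

$$
f(S)=\|C\|^2+\|Y\|^2 . \tag{3.2}
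$$

Put $\gamma=\|Y\|^2/P$ and $Z=Y/\sqrt\gamma$, so that $\|Z\|^2=P$. Take a singular value decomposition

$$
Q^{1/2}Z=\sum_{i=1}^q\tau_i\,z_iw_i^*,\qquad\tau_i>0 .
$$

Complete the $w_i$ to an orthonormal basis of $\mathbb C^n$, and set $\tau_i=0$ and $z_i=0$ for $i>q$. Then

$$
Q^{1/2}Zw_i=\tau_iz_i,\qquad 1\le i\le n . \tag{3.3}
$$

*The cost.* Multiply (3.1) by $w_i^*$ on the left and by $v_j$ on the right. By (3.3),

$$
w_i^*v_j=w_i^*Cv_j+\tau_i\delta_j\,\bigl(\sqrt\gamma\,z_i^*Sv_j\bigr).
$$

The Cauchy–Schwarz inequality for these two terms yields

$$
\frac{|w_i^*v_j|^2}{1+\tau_i^2\delta_j^2}\le|w_i^*Cv_j|^2+\gamma\,|z_i^*Sv_j|^2 .
$$

Sum over $i$ and $j$. Since $\gamma\|S\|^2\le\gamma P=\|Y\|^2$, it follows from (3.2) that

$$
\sum_{i,j=1}^n\frac{|w_i^*v_j|^2}{1+\tau_i^2\delta_j^2}\le\|C\|^2+\gamma\|S\|^2\le f(S). \tag{3.4}
$$

By Lemma 3.1, there is a permutation $\beta$ of $\{1,\dots,n\}$ with

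$$
\sum_{i=1}^n\frac1{1+\tau_i^2\delta_{\beta(i)}^2}\le f(S). \tag{3.5}
$$

*The power.* Let $r$ be the rank of $Q$. By (3.3), the vectors $z_1,\dots,z_q$ lie in the span of $u_1,\dots,u_r$, and $\tau_i\,u_k^*z_i=\sqrt{\lambda_k}\,u_k^*Zw_i$. Hence,

$$
\sum_{i=1}^q\sum_{k=1}^r\frac{\tau_i^2}{\lambda_k}\,|u_k^*z_i|^2=\sum_{i=1}^q\sum_{k=1}^r|u_k^*Zw_i|^2\le\|Z\|^2=P .
$$

By Lemma 3.1, there is an injection $\alpha:\{1,\dots,q\}\to\{1,\dots,r\}$ with

$$
\sum_{i=1}^q\frac{\tau_i^2}{\lambda_{\alpha(i)}}\le P . \tag{3.6}
$$

*The new matrix.* Set

$$
S'=\sum_{i=1}^q\frac{\tau_i}{\sqrt{\lambda_{\alpha(i)}}}\;u_{\alpha(i)}v_{\beta(i)}^* .
$$

Since $\alpha$ and $\beta$ are injective, $T=U^*S'V$ is nonnegative and monomial. The left side of (3.6) is $\|S'\|^2$. The left side of (3.5) is $f(S')$, because

$$
DS'^*QS'D=\sum_{i=1}^n\tau_i^2\delta_{\beta(i)}^2\,v_{\beta(i)}v_{\beta(i)}^* .
$$

This proves the first assertion. For the second, apply it to a minimizer $S$, which exists because $f$ is continuous and the feasible set is compact. $\square$

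A relabeling now gives the form of the result with a single permutation, as stated in [2, Theorem 3.3 and Corollary 3.4].

**Corollary 3.3.** *Let $K$ be the smaller of the ranks of $Q$ and $D$. The minimum in (1.1) equals*

$$
n-K+\min_{\sigma,\pi}\ \sum_{j=1}^K\frac1{1+\delta_j^2\sigma_j^2\lambda_{\pi(j)}}\quad\text{subject to}\quad\sum_{j=1}^K\sigma_j^2\le P, \tag{3.7}
$$

*where $\sigma_j\ge0$ and $\pi$ is a permutation of $\{1,\dots,K\}$. If $(\sigma,\pi)$ is optimal in (3.7), then a solution of (1.1) is*

$$
S=\sum_{j=1}^K\sigma_j\,u_{\pi(j)}v_j^*=U\Pi\Sigma V^* . \tag{3.8}
$$

*Here $\Sigma$ is the $m\times n$ diagonal matrix with diagonal $\sigma_1,\dots,\sigma_K,0,\dots,0$, and $\Pi$ permutes the first $K$ coordinates according to $\pi$.*

**Proof.** The cost and power of (3.8) are the expressions in (3.7). It is therefore enough to find one solution of (1.1) of the form (3.8).

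Let $UTV^*$ be a solution given by Theorem 3.2. Its cost is a sum over the columns of $T$. A zero column contributes $1$, and a column with nonzero element $t_{kj}$ contributes $1/(1+\lambda_k\delta_j^2t_{kj}^2)$. Replace by zero the elements with $\lambda_k\delta_j=0$. This leaves the cost unchanged and does not increase the power.

There remain $l\le K$ nonzero elements. Move their rows to positions $1,\dots,l$, keeping their order, and do the same for their columns. The power is unchanged. No index increases, so no product $\lambda_k\delta_j^2$ decreases, and the cost does not increase. The resulting solution has the form (3.8), with $\sigma_j=0$ and $\pi(j)=j$ for $l<j\le K$. $\square$

For fixed $\pi$, problem (3.7) is convex in the variables $\sigma_j^2$ and is solved by water filling [2, Theorem 4.1].

## 4. Comparison with earlier arguments

The following example shows why two familiar methods meet difficulties with (1.1). We write $R=DS^*QSD$.

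**Example 4.1.** Let $m=n=2$, $Q=D=\operatorname{diag}(2,\tfrac12)$, and $P=2$. Then $\det R=|\det S|^2$, and

$$
f(S)=\frac{2+\operatorname{tr}R}{1+\operatorname{tr}R+\det R}=1+\frac{1-|\det S|^2}{\det(I+R)} .
$$

For feasible $S$, we have $|\det S|\le\|S\|^2/2\le1$, and $|\det S|=1$ exactly when $S$ is unitary. Thus the solutions of (1.1) are precisely the unitary matrices. One solution, with its matrix $R$, is

$$
S=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad R=\begin{pmatrix}5&3/4\\3/4&5/16\end{pmatrix}. \tag{4.1}
$$

### 4.1. Optimality conditions

The proof of [2, Theorem 3.1] argues that, when the eigenvalues of $Q$ and of $D$ are positive and distinct, an arbitrary solution is monomial in the eigenvector bases. The solution (4.1) shows that this intermediate claim is false.

The step that fails follows Eq. (3.11) of [2], where $R$ is inferred to be diagonal because $(I+R)^{-1}-(I+R)^{-2}$ is diagonal. The function $x/(1+x)^2$ takes the same value at $x$ and $1/x$, so it can merge two eigenspaces of $R$. In (4.1),

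$$
(I+R)^{-1}-(I+R)^{-2}=\tfrac{16}{117}\,I ,
$$

although $R$ is not diagonal. The theorem itself asserts only that a monomial solution exists, and it holds as stated by Theorem 3.2.

### 4.2. Eigenvalue inequalities

When $D=I$, one can replace $S$ by a matrix of diagonal form that gives $R$ the same eigenvalues and uses no more power. This is impossible for the matrix in (4.1). A feasible matrix giving the same eigenvalues has $|\det S|=1$ and is therefore unitary. The monomial unitary matrices give $\operatorname{tr}R=65/8$ or $5/2$, whereas (4.1) gives $85/16$. A replacement must therefore be allowed to change the spectrum of $R$, as it is in Theorem 3.2.

The companion problem of maximizing $\det(I+R)$, also solved in [2], does yield to standard eigenvalue inequalities [5, Section 3.3]. Let $s_i(\cdot)$ denote the singular values in decreasing order, and pad all lists with zeros. Horn's inequality $\prod_{i\le k}s_i(AB)\le\prod_{i\le k}s_i(A)s_i(B)$, applied twice, gives

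$$
\prod_{i\le k}s_i(R)\le\prod_{i\le k}\lambda_i\delta_i^2s_i(S)^2,\qquad 1\le k\le n .
$$

If two decreasing nonnegative sequences satisfy $\prod_{i\le k}x_i\le\prod_{i\le k}y_i$ for all $k$, then $\prod_i(1+x_i)\le\prod_i(1+y_i)$, since $\log(1+e^t)$ is increasing and convex. Hence,

$$
\det(I+R)\le\prod_{i=1}^n\bigl(1+\lambda_i\delta_i^2s_i(S)^2\bigr).
$$

The right side is attained by the matrix $U\Sigma V^*$ whose diagonal factor lists the singular values of $S$, and this matrix has the same power as $S$. For the trace, the corresponding function $1/(1+e^t)$ is neither convex nor concave, so this argument does not apply.

## 5. Conclusions

For Hermitian positive semidefinite $Q$ and $D$ and any power $P>0$, the existence of a solution $U\Pi\Sigma V^*$ of (1.1) follows from the identity $I=C+Y^*X$. Written in the singular vectors of $Q^{1/2}Y$, this identity bounds the cost from below by a linear function of a doubly stochastic matrix. Birkhoff's theorem then selects eigenvectors of $D$ without raising the cost, and eigenvectors of $Q$ without exceeding the power. The argument does not identify the optimal permutation, for which we refer to [2, Sections 5 and 7].
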